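# On the faces of p-boxes and the extreme points of multivariate p-boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montes and Destercke proved that the credal set of a p-box on $n$ ordered points has at most $\mathcal P_n$ extreme points, where $\mathcal P_n$ is the Pell number, and that only the p-boxes of their Pell family reach this value. They left the bivariate case open. We strengthen their theorem by finding the maximal number of faces of every dimension, and by showing that equality in any single dimension $j\le n-3$ characterizes the Pell family. We then find the maximal number of faces of every dimension for bivariate p-boxes on $2\times n$ grids. Here the maximal numbers of extreme points are $2,14,88,546,3400,\dots$, and they exceed the Pell bound by an exponential factor. For general grids in a fixed number $m\ge2$ of variables we do not obtain the exact maximum. We prove that it has an exponential growth rate per grid point when all sides tend to infinity, and that this rate lies between $2.494$ and $3.331$.

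## 1. Introduction

A p-box [8] describes a partially known distribution by a lower and an upper bound on its cumulative distribution function. On a finite space the compatible probabilities form a polytope, the *credal set* of the p-box. Lower expectations are attained at its extreme points, pivoting algorithms move along its edges, and its faces are the sets of probabilities that minimize some expectation. The numbers of these objects therefore measure how complex the model is.

Most of what is known concerns extreme points. On $n$ points, a belief function has at most $n!$ of them [6], and so does any coherent lower probability [17]. For p-boxes, Montes and Destercke [11, Theorem 18] lowered this to the Pell number, given by $\mathcal P_0=0$, $\mathcal P_1=1$, $\mathcal P_n=2\mathcal P_{n-1}+\mathcal P_{n-2}$, and determined the cases of equality. Škulj [14] later described the normal cones of p-boxes and their adjacencies. Related polytopes occur in combinatorics. Examples are the generalized Pitman–Stanley polytopes [7], the pellytopes and their relatives [4, 5], and a family with Pell many vertices whose faces were counted by Almeter [1].

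To our knowledge, these works do not determine which p-boxes have the most faces of a given dimension. Less is known about bivariate p-boxes [13], whose study is proposed at the end of [11]. They need not be belief functions, so arguments with focal sets do not apply. The closest work we know of, by Montes and Miranda [12], treats the maxitive case.

We address both questions. Sections 2 and 3 reduce them, for chains and for $2\times n$ grids, to the evaluation of a lattice sum. Section 4 gives the sharp bound for all faces of a univariate p-box (Theorem 8), of which the theorem of [11] is the case of dimension zero. Section 5 gives the sharp bounds on $2\times n$ grids (Theorem 10). Section 6 establishes and bounds the growth rate on general grids (Theorem 13).

The reduction in Section 2 assembles known ideas. Maximal vertex numbers for systems of difference constraints appear in [9], and lattice sums are computed from unimodular triangulations in [2]. For directed graphs, the polynomial we use is the interior polynomial of [10]. Our contributions are its evaluation for $2\times n$ grids, the analysis of equality, and the resulting extremal theorems for p-boxes.

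## 2. Faces of polytopes with prescribed normals

The credal sets of all p-boxes on a given space are defined by the same linear forms, and only the right-hand sides vary. We begin with this general situation.

### 2.1. Basic definitions

Let $\mathcal A$ be a finite family of nonzero vectors of $\mathbb Z^d$ that positively spans $\mathbb R^d$. Repetitions are allowed, and we identify vectors with linear forms. For $c\in\mathbb R^{\mathcal A}$, put
$$Q(c)=\{z\in\mathbb R^d:\langle a,z\rangle\le c_a\ \ \forall a\in\mathcal A\}.$$
We consider only nonempty polytopes $Q=Q(c)$. We write $f_j(Q)$ for the number of $j$-dimensional faces and $\Sigma(Q)$ for the outer normal fan. Thus $f_j(Q)$ counts the cones of $\Sigma(Q)$ of dimension $d-j$.

Call $c$ *generic* if no point of $\mathbb R^d$ satisfies more than $d$ of the equations $\langle a,z\rangle=c_a$. This excludes finitely many hyperplanes of values of $c$. For generic $c$, the polytope $Q$ is simple and $d$-dimensional, and the sets of constraints that are tight at its points form a simplicial $(d-1)$-sphere $\Gamma$. The $h$-polynomial of $\Gamma$ is
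$$h_Q(t)=\sum_ih_it^i=\sum_jf_j(Q)\,t^{d-j}(1-t)^j,\qquad\text{so that}\qquad f_j(Q)=\sum_{i=0}^{d-j}\binom{d-i}{j}h_i.\tag{1}$$

**Lemma 1.** *Let $Q=Q(c)$ and $Q'=Q(c')$, where $c'$ is generic and close enough to $c$. Then every basis that is tight at a vertex of $Q'$ is tight at a vertex of $Q$, and $f_j(Q)\le f_j(Q')$ for all $j$. If equality holds for some $j$, then every cone of $\Sigma(Q')$ of dimension at most $d-j$ belongs to $\Sigma(Q)$.*

*Proof.* If the solution of the equations indexed by a basis violates a constraint for $c$, it also does so for $c'$. This proves the first assertion, and shows that $\Sigma(Q')$ refines $\Sigma(Q)$.

Each $(d-j)$-dimensional cone of $\Sigma(Q)$ is then a union of cones of $\Sigma(Q')$ of that dimension, and no cone is used twice. The inequality follows. In case of equality, the two fans have the same cones of dimension $d-j$. Every cone of $\Sigma(Q')$ of smaller dimension is a face of one of these. ∎

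Such a $c'$ with $Q'\neq\emptyset$ always exists, since we may take $c'\ge c$.

### 2.2. A sharp bound for unimodular families

Call $\mathcal A$ *unimodular* if every basis contained in it has determinant $\pm1$. In this case $R=Q(\mathbf 1)$ has integer vertices, and
$$\|y\|=\max_{z\in R}\langle y,z\rangle$$
is an integer for $y\in\mathbb Z^d$. This function is the gauge of $\operatorname{conv}\mathcal A$, which need not be symmetric. Hence
$$h^{\mathcal A}(t)=(1-t)^d\sum_{y\in\mathbb Z^d}t^{\|y\|}\qquad(0<t<1)\tag{2}$$
is the Ehrhart $h^*$-polynomial of $\operatorname{conv}\mathcal A$. Let $f^{\mathcal A}_j$ be obtained from its coefficients by the second formula in (1). Call a basis $B\subseteq\mathcal A$ *admissible* if some $z\in R$ satisfies $\langle a,z\rangle=1$ for all $a\in B$.

We use two published results.

- If $\Gamma_1\subseteq\Gamma_2$ are Cohen–Macaulay complexes of the same dimension, for instance triangulated balls, then the $h$-polynomial of $\Gamma_1$ is coefficientwise at most that of $\Gamma_2$ (Stanley [15]).
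- The $h$-polynomial of a lattice triangulation of a lattice polytope is coefficientwise at most the $h^*$-polynomial of the polytope (Betke and McMullen [3]).

**Proposition 2.** *Let $\mathcal A$ be unimodular and $Q=Q(c)$.*

1. *$f_j(Q)\le f_j^{\mathcal A}$ for all $j$.*
2. *If $c$ is generic and $f_j(Q)=f_j^{\mathcal A}$, then $f_i(Q)=f_i^{\mathcal A}$ for all $i\ge j$.*
3. *The following are equivalent: (a) $f_0(Q)=f_0^{\mathcal A}$; (b) $f_j(Q)=f_j^{\mathcal A}$ for all $j$; (c) every maximal cone of $\Sigma(Q)$ is generated by an admissible basis. They hold for all generic $c$ close to $\mathbf 1$.*

*Proof.* For parts 1 and 2 we may take $c$ generic, by Lemma 1. After translating $Q$, we may assume $c>0$. Lift the origin to height $0$ and each $a\in\mathcal A$ to height $c_a$. After a further perturbation that does not change $\Sigma(Q)$, the lower hull of these points gives a lattice triangulation of $\operatorname{conv}\mathcal A$.

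The lower faces through the origin are supported by the linear functions $\langle\cdot,z\rangle$ with $z\in Q$. So the star of the origin is the cone over $\Gamma$, which is a $d$-ball with $h$-polynomial $h_Q$. The two quoted results give $h_Q\le h^{\mathcal A}$ coefficientwise. Parts 1 and 2 follow, because the coefficients in the second formula of (1) are positive.

For part 3, suppose that the maximal cones of $\Sigma(Q)$ are generated by bases from $\mathcal A$. Let $\nu(y)$ be the sum of the coordinates of $y$ in the basis of a cone containing it. All these bases are lattice bases, so summing over the relative interiors of the cones gives
$$\sum_{y\in\mathbb Z^d}t^{\nu(y)}=\sum_jf_j(Q)\Big(\frac t{1-t}\Big)^{d-j}=\frac{h_Q(t)}{(1-t)^d}.$$
We always have $\|y\|\le\nu(y)$. Equality holds throughout the cone of $B$ if $B$ is admissible, and the converse follows by taking $y=\sum_{a\in B}a$. Thus $h_Q=h^{\mathcal A}$ if and only if all these bases are admissible.

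In particular (c) implies (b), and (b) trivially implies (a). If (a) holds, part 1 and Lemma 1 give $\Sigma(Q)=\Sigma(Q')$ for a generic perturbation $Q'$. Then $h_{Q'}=h^{\mathcal A}$ by part 2, and (c) follows. The last claim is Lemma 1 applied to $R$. ∎

## 3. P-boxes as polytopes

Let $\mathcal X=[n_1]\times\dots\times[n_m]$, where $[n]=\{1,\dots,n\}$, with the product order. Let $N\ge2$ be its cardinality and $\top$ its greatest element. A *p-box* is a pair of nondecreasing functions $\underline F\le\overline F$ from $\mathcal X$ to $[0,1]$, both equal to $1$ at $\top$. Its credal set, which we assume nonempty, consists of the probabilities $P$ whose distribution function $F(x)=P(\{x':x'\le x\})$ satisfies $\underline F\le F\le\overline F$. The faces of a p-box are those of its credal set.

The mass at $x$ is
$$\Delta F(x)=\sum_{\varepsilon\in\{0,1\}^m}(-1)^{|\varepsilon|}F(x-\varepsilon),$$
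where functions vanish outside $\mathcal X$. We use the $d=N-1$ coordinates $F(x)$, $x\ne\top$. The credal set is then a polytope $Q(c)$ for the family $\mathcal A(\mathcal X)$ of forms
$$\pm z(x)\quad(x\ne\top),\qquad-\Delta z(x)\quad(x\in\mathcal X),\qquad\text{where } z(\top)=0.$$
The next lemma gives a converse.

**Lemma 3.** *Every $d$-dimensional polytope $Q(c)$ for $\mathcal A(\mathcal X)$ is, up to translation and scaling, the credal set of a p-box.*

*Proof.* Translate so that $c>0$. Let $c_x$ be the right-hand side of the form $-\Delta z(x)$, put $\epsilon=1/\sum_xc_x$, and let $F_0$ be the distribution function with masses $\epsilon c_x$. For $F=F_0+\epsilon z$, the constraint $-\Delta z(x)\le c_x$ becomes $\Delta F(x)\ge0$. So $F_0+\epsilon Q(c)$ is the set of distribution functions lying between two given functions. Its pointwise minimum and maximum form a p-box with the same credal set. ∎

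For $\mathcal X=[2]\times[n]$, put $g_j=z(1,j)$, $k_j=z(2,j)-z(1,j)$ and $g_0=k_0=0$. Then $k_n=-g_n$, and the forms are
$$\pm g_j,\quad g_{j-1}-g_j,\quad k_{j-1}-k_j\quad(1\le j\le n),\qquad\pm(g_j+k_j)\quad(1\le j<n).\tag{3}$$

**Lemma 4.** *The families $\mathcal A([n])$ and $\mathcal A([2]\times[n])$ are unimodular.*

*Proof.* For $[n]$, each form is a signed coordinate or a difference of two coordinates. The same is true of (3) in the lattice coordinates $g_1,\dots,g_n,-k_1,\dots,-k_{n-1}$. Both matrices are therefore submatrices of incidence matrices of directed graphs, so they are totally unimodular. ∎

*Remark 5.* This fails for $[3]\times[3]$. The forms $z(1,3)$, $z(2,2)$, $z(3,1)$, together with $-\Delta z(x)$ for the five points $x\notin\{(1,1),(1,3),(2,2),(3,1)\}$, have determinant $\pm2$. This is why our exact results stop at two rows. ♦

To evaluate (2) we use the notation
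$$s=1+t,\qquad\kappa=\frac{1+t}{1-t}=\sum_{\alpha\in\mathbb Z}t^{|\alpha|},\qquad\tau=\frac t{(1-t)^2}=\sum_{i\ge1}it^i,\qquad\mu_e(\alpha)=\max\{\alpha,0,-\alpha-e\},$$
and $\alpha_+=\max\{\alpha,0\}$. For an integer $e\ge0$, the function $\mu_e$ on $\mathbb Z$ vanishes $e+1$ times and takes each positive integer value twice. Hence
$$\sum_{\alpha\in\mathbb Z}t^{\mu_e(\alpha)}=\kappa+e,\qquad\sum_{\alpha\in\mathbb Z}\mu_e(\alpha)\,t^{\mu_e(\alpha)}=2\tau.\tag{4}$$

## 4. The number of faces of a univariate p-box

In this section $\mathcal X=[n]$ and $d=n-1$. We write $l_i=\underline F(i)$ and $u_i=\overline F(i)$. Once repeated forms are discarded, the credal set is given by the $3d-1$ inequalities
$$l_i\le F_i\le u_i\quad(1\le i\le d),\qquad F_i\le F_{i+1}\quad(1\le i<d).\tag{5}$$
If the $2d$ bounds are distinct, this system is generic, because a maximal run of equal coordinates can meet at most one bound.

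The Delannoy polynomials are defined by $D_0=1$, $D_1=s$ and $D_d=sD_{d-1}+tD_{d-2}$, so that $D_d=\sum_i\binom{d-i}it^is^{d-2i}$. Let $\mathcal P_{n,j}$ be the numbers obtained from $D_d$ by the second formula in (1). Explicitly,
$$\sum_j\mathcal P_{n,j}\,w^j=\sum_{0\le i\le d/2}\binom{d-i}i(1+w)^i(2+w)^{d-2i}.$$
Setting $w=0$, and reading off the coefficients of $w^{d-1}$ and $w^{d-2}$, we get for $d\ge2$
$$\mathcal P_{n,0}=\mathcal P_n,\qquad\mathcal P_{n,d-1}=3d-1,\qquad\mathcal P_{n,d-2}=\binom{3d-1}2-(5d-5).\tag{6}$$

| $n$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| 3 | 5 | 5 | 1 | | |
| 4 | 12 | 18 | 8 | 1 | |
| 5 | 29 | 58 | 40 | 11 | 1 |
| 6 | 70 | 175 | 164 | 71 | 14 |

Table 1. Some values of $\mathcal P_{n,j}$.

### 4.1. The lattice sum

**Proposition 6.** *For $\mathcal A=\mathcal A([n])$ we have $h^{\mathcal A}=D_{n-1}$.*

*Proof.* Here $R=\{z\in[-1,1]^d:z_i\le z_{i+1}+1\}$. For $y\in\mathbb Z^d$, let $v=\|y\|$, and let $v-e$ be the maximum of $\langle y,z\rangle$ over the integer points of $R$ with $z_d\le0$. For $d=0$, put $v=e=0$.

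Append a coordinate $\alpha$ to $y$. The choices $z_{d+1}\in\{0,1\}$ do not restrict $z_d$, whereas $z_{d+1}=-1$ requires $z_d\le0$. So the new values are $v'=v+\mu_e(\alpha)$ and $e'=\alpha_+$.

Let $S_d=\sum_yt^v$ and $S'_d=\sum_ye\,t^v$. By (4), $S_{d+1}=\kappa S_d+S'_d$ and $S'_{d+1}=\tau S_d$, with $S_0=1$ and $S'_0=0$. Therefore $(1-t)^dS_d=D_d$. ∎

### 4.2. The Pell family in terms of its bounds

Let $n\ge3$. In [11], a p-box belongs to the *Pell family* if its focal sets include:

- the intervals $[1,2]$ and $[n-1,n]$, and all intervals $[i,i+2]$;
- for each $1\le i\le n-3$, one of $[i+1,i+2]$ and $[i,i+3]$.

With $l_0=u_0=0$, an interval $[i,j]$ is focal exactly when $\max\{u_{i-1},l_{j-1}\}<\min\{u_i,l_j\}$. Substituting, the first requirement amounts to
$$l_i<l_{i+1}<u_i<u_{i+1}\quad(1\le i\le d-1),\tag{7a}$$
$$u_i<l_{i+3}\quad(1\le i\le d-3).\tag{7b}$$
Given these, $[i+1,i+2]$ is focal if and only if $u_i<l_{i+2}$, and $[i,i+3]$ is focal if and only if $u_i>l_{i+2}$. So the second requirement becomes
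$$u_i\ne l_{i+2}\quad(1\le i\le d-2).\tag{7c}$$

**Proposition 7.** *A p-box of the Pell family has $\mathcal P_{n,j}$ faces of dimension $j$, for every $j$.*

*Proof.* By (7a)–(7c) the $2d$ bounds are distinct, so (5) is generic. By Propositions 2 and 6, it suffices to show that the basis tight at a vertex $F$ is admissible.

Split $F$ into maximal runs of equal coordinates. By (7b), each run has length at most three. Each run meets exactly one bound. By (7a), this is the upper bound at its first index or the lower bound at its last index. Define $z$ to decrease by one at each step of the run, starting at $1$ in the first case and ending at $-1$ in the second.

Then $z\in[-1,1]^d$, and every form tight at $F$ takes the value $1$ at $z$. A constraint of $R$ could fail only if $z_i=1$ ends a run and $z_{i+1}=-1$ starts the next one. Both runs would then be singletons, with $F_i=u_i>l_{i+1}=F_{i+1}$, which is impossible. Hence $z\in R$. ∎

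### 4.3. Maximal number of faces

**Theorem 8.** *Let $n\ge3$.*

1. *For $0\le j\le n-1$, the maximal number of $j$-dimensional faces of a p-box on $[n]$ is $\mathcal P_{n,j}$.*
2. *Fix any $j$ with $0\le j\le n-3$. A p-box on $[n]$ has $\mathcal P_{n,j}$ faces of dimension $j$ if and only if it belongs to the Pell family.*

*Proof.* Part 1 follows from Lemmas 3 and 4 and Propositions 2 and 6. Proposition 7 gives one direction of part 2.

For the other, let the credal set $Q$ satisfy $f_j(Q)=\mathcal P_{n,j}$ with $j\le d-2$. Choose distinct numbers $l_i'<l_i$ and $u_i'>u_i$, so close to the original bounds that Lemma 1 applies and all strict inequalities between bounds persist. Let $Q'$ be the polytope they define through (5). Then $f_j(Q')=f_j(Q)$, by Lemma 1 and Proposition 2(1). This has two consequences.

- By Proposition 2(2) and (6), $Q'$ has $3d-1$ facets, and exactly $5d-5$ pairs of them are disjoint. Here we use that the faces of codimension two of a simple polytope correspond to the intersecting pairs of facets.
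- By Lemma 1, the cones of $\Sigma(Q')$ of dimension at most two belong to $\Sigma(Q)$.

In particular $Q$ is $d$-dimensional with $3d-1$ facets, so no inequality in (5) is redundant. If $l_i=l_{i+1}$, then $F_{i+1}\ge l_{i+1}$ would be redundant. If $u_i=u_{i+1}$, then $F_i\le u_i$ would be redundant. If $u_i\le l_{i+1}$, then $F_i\le F_{i+1}$ would be redundant. This proves (7a).

Let $L_i$, $U_i$ and $E_i$ be the facets of $Q'$ on which $F_i=l'_i$, $F_i=u'_i$ and $F_i=F_{i+1}$, respectively. The following pairs are disjoint:

- $(L_i,U_i)$, for $i\le d$;
- $(L_i,E_i)$, $(U_{i+1},E_i)$ and $(U_i,L_{i+1})$, for $i\le d-1$, by (7a);
- for $i\le d-2$, the pair $(E_i,E_{i+1})$ if $u_i'<l'_{i+2}$, and the pair $(U_i,L_{i+2})$ otherwise.

These are $d+3(d-1)+(d-2)=5d-5$ pairs, so there are no others. If $l_{i+3}\le u_i$, then $l'_{i+3}<u'_i$, and $(U_i,L_{i+3})$ would be another one. This proves (7b).

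Finally, suppose $u_i=l_{i+2}$. Then $l'_{i+2}<u'_i$, so $(E_i,E_{i+1})$ is not in the list, and these two facets meet. Their normals generate a cone of $\Sigma(Q')$, hence of $\Sigma(Q)$. So $Q$ has a face of dimension $d-2$ on which $F_i=F_{i+1}=F_{i+2}$. But in $Q$ these equalities force all three coordinates to equal $u_i$, which leaves dimension at most $d-3$. This contradiction proves (7c). ∎

## 5. The number of faces of a bivariate p-box with two rows

We now take $\mathcal X=[2]\times[n]$, so that $d=2n-1$. The role of the Delannoy polynomials is played by
$$H_n(t)=\begin{pmatrix}0&1&s&1&0\end{pmatrix}T^{\,n-1}\begin{pmatrix}1\\0\\1\\0\\0\end{pmatrix},\qquad
T=\begin{pmatrix}-t&s&s^2+2t&s&-t\\0&0&ts&t&0\\0&s&s^2+2t&s&-t\\-ts&t&ts&0&0\\0&s&s^2&0&-t\end{pmatrix}.$$
The first ones are
$$H_1=s,\quad H_2=s^3+3ts,\quad H_3=s^5+5ts^3+8t^2s,\quad H_4=s^7+7ts^5+20t^2s^3+17t^3s.$$

### 5.1. The lattice sum

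We compute $\|y\|$ by dynamic programming over the columns. The value function ranges over an infinite set, but five weighted sums over that set satisfy a closed linear recursion.

**Proposition 9.** *For $\mathcal A=\mathcal A([2]\times[n])$ we have $h^{\mathcal A}=H_n$.*

*Proof.* Let $\mathcal S=\{(g,k)\in\mathbb Z^2:|g|\le1,\ |g+k|\le1\}$. A *path* is a sequence in $\mathcal S$ that starts at $(g_0,k_0)=(0,0)$ and in which neither coordinate drops by more than one in a step. By (3), the integer points of $R$ are the paths with $n$ steps and $k_n=-g_n$.

Given integers $\alpha_1,\beta_1,\dots,\alpha_j,\beta_j$, let $\psi_j(g,k)$ be the maximum of $\sum_{i=1}^j(\alpha_ig_i+\beta_ik_i)$ over the paths with $(g_{j+1},k_{j+1})=(g,k)$.

**Step 1: the form of $\psi_j$.** We claim that, on $\mathcal S$,
$$\psi_j(g,k)=v-e(-g)_+-p(1-k)_+-q(-k)_+-r(-1-k)_+,\tag{8}$$
with integers $v$ and $e,p,q,r\ge0$ such that $ep=eq=0$. For $j=0$ we allow $r=\infty$ and take $v=e=p=q=0$, with the conventions $\infty\cdot0=0$ and $t^\infty=0$.

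Assume (8), and let $(\alpha,\beta)$ be the next pair of coefficients. With $\Phi(g,k)=\psi_j(g,k)+\alpha g+\beta k$, we have
$$\psi_{j+1}(g,k)=\max\{\Phi(g',k'):(g',k')\in\mathcal S,\ g'\le g+1,\ k'\le k+1\}.$$
Put $M(k)=\max_g\Phi(g,k)$ for $-2\le k\le2$, and
$$\mu=\mu_e(\alpha)=\alpha_++(-\alpha-e)_+,\qquad\eta=(\alpha+e)_+-\alpha_+\in[0,e].$$
For $k=-2,\dots,2$, the maximum of $\alpha g-e(-g)_+$ over the allowed $g$ is, respectively,
$$\alpha,\quad\alpha_+,\quad\mu,\quad(-\alpha-e)_+,\quad-\alpha-e.$$
Hence $M(0)=v-p+\mu$, and the values of $2M(k)-M(k-1)-M(k+1)$ at $k=1,0,-1$ are
$$\delta_+=p+\eta,\qquad\delta_0=q+\mu,\qquad\delta_-=r+e-\eta.\tag{9}$$
So $M$ is concave. Define $v'=\max\Phi$ and $e'=v'-\max_{g\le0}\Phi$, and define $p',q',r'\ge0$ by
$$p'=(M(2)-M(1))_+,\quad p'+q'=(M(1)-M(0))_+,\quad p'+q'+r'=(M(0)-M(-1))_+.$$
If $e'>0$, every maximizer of $\Phi$ has $g=1$ and hence $k\le0$. Concavity then gives $p'=q'=0$.

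It remains to check (8) for $\psi_{j+1}$ with the primed parameters. For $g\ge0$ we have $\psi_{j+1}(g,k)=\max_{k'\le k+1}M(k')$, and (8) follows from concavity. At $(-1,1)$ and $(-1,2)$ the value is $v'-e'$, as required.

At $(-1,0)$ we maximize $\Phi$ over the points with $g'\le0$ other than $(-1,2)$. These include all points with $k'=1$. If $p'=0$, then $M(2)\le M(1)$, and the value is again $v'-e'$. If $p'>0$, then $e'=0$, and the value is $M(1)=v'-p'$. This proves the claim.

**Step 2: summing over $\beta$.** Fix $\alpha$. Then $M(0)$ and the numbers (9) are fixed, while $\sigma=M(1)-M(0)$ runs through $\mathbb Z$ as $\beta$ does. There are three ranges.

| $\sigma$ | $v'-M(0)$ | $p'$ | $q'$ | $r'$ |
|---|---|---|---|---|
| $i$, with $i\ge1$ | $i+(i-\delta_+)_+$ | $(i-\delta_+)_+$ | $\min\{i,\delta_+\}$ | $\delta_0$ |
| $i-\delta_0$, with $0\le i\le\delta_0$ | $0$ | $0$ | $0$ | $i$ |
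| $-\delta_0-i$, with $i\ge1$ | $i+(i-\delta_-)_+$ | $0$ | $0$ | $0$ |

Let $\theta=t/(1-t^2)=\tau/\kappa$. Geometric summation gives
$$\sum_{i\ge1}t^{i+(i-\delta)_+}=\frac t{1-t}-\theta t^\delta,\qquad\sum_{i\ge1}\min\{i,\delta\}\,t^i=\tau(1-t^\delta).$$
Consequently,
$$\begin{aligned}
\textstyle\sum_\beta t^{v'}&=t^{M(0)}\big(\kappa+\delta_0-\theta t^{\delta_+}-\theta t^{\delta_-}\big),\\
\textstyle\sum_\beta t^{v'-p'}&=t^{M(0)}\big(\kappa+\delta_0-\theta t^{\delta_-}\big),\\
\textstyle\sum_\beta q't^{v'-p'}&=t^{M(0)}\,\tau\big(1-t^{\delta_+}\big),\\
\textstyle\sum_\beta t^{v'+r'-p'}&=t^{M(0)}\big(\kappa-\theta t^{\delta_-}\big).
\end{aligned}$$

**Step 3: summing over $\alpha$.** Abbreviate
$$I=t^v,\qquad E=e\,t^v,\qquad X=t^{v-p},\qquad Y=q\,t^{v-p},\qquad Z=t^{v+r-p},$$
and use primes for the same quantities at the next step. Note that $\mu+\eta=|\alpha+e|$ and $\mu+e-\eta=|\alpha|$. Substituting (9), and using (4) and $ep=eq=0$, we obtain
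$$\begin{aligned}
\textstyle\sum_{\alpha,\beta}I'&=-\tau I+\kappa E+(\kappa^2+2\tau)X+\kappa Y-\tau Z,\\
\textstyle\sum_{\alpha,\beta}X'&=\kappa E+(\kappa^2+2\tau)X+\kappa Y-\tau Z,\\
\textstyle\sum_{\alpha,\beta}Y'&=\tau(-\kappa I+E+\kappa X),\\
\textstyle\sum_{\alpha,\beta}Z'&=\kappa E+\kappa^2X-\tau Z.
\end{aligned}$$

For $E'$ we sum in the other order. The sequence $G(g)=\max_k\Phi(g,k)$ is concave, since the maximum of a concave sequence over a sliding window is concave. Thus $e'=(G(1)-G(0))_+$, and $v'=G(0)+e'$ when $e'>0$. For fixed $\beta$, the difference $G(1)-G(0)$ runs through $\mathbb Z$ as $\alpha$ does, while $G(0)=v-p+\mu_q(\beta+p)$ stays fixed. By (4),
$$\textstyle\sum_{\alpha,\beta}E'=\tau\sum_\beta t^{G(0)}=\tau(\kappa X+Y).$$

Define the column vector
$$\omega_j=(1-t)^{2j}\sum_{\alpha_1,\beta_1,\dots,\alpha_j,\beta_j}\big(I,\ (1-t)E,\ X,\ (1-t)Y,\ Z\big)^{\mathsf T}.$$
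All terms are nonnegative. The five identities show inductively that the sums converge and that $\omega_{j+1}=T\omega_j$. Moreover, $\omega_0=(1,0,1,0,0)^{\mathsf T}$.

**Step 4: the last column.** The point $(g_n,k_n)$ is one of $(-1,1)$, $(0,0)$ and $(1,-1)$. Let $\gamma$ be the coefficient of $g_n$ in $y$. By (8) with $j=n-1$,
$$\|y\|=\max\{v-e-\gamma,\ v-p,\ v-2p-q+\gamma\}=v-p+\mu_{e+q}(\gamma-p-q).$$
Hence $\sum_\gamma t^{\|y\|}=t^{v-p}(\kappa+e+q)=E+\kappa X+Y$. Summing over the other coordinates and multiplying by $(1-t)^{2n-1}$ gives $h^{\mathcal A}=(0,1,s,1,0)\,\omega_{n-1}=H_n$. ∎

### 5.2. Maximal number of faces and extreme points

**Theorem 10.** *Let $n\ge1$, and write $H_n(t)=\sum_iH_{n,i}t^i$.*

1. *The maximal number of $j$-dimensional faces of a bivariate p-box on $[2]\times[n]$ is $\sum_i\binom{2n-1-i}jH_{n,i}$.*
2. *The maximal number $\mathcal B_n$ of extreme points equals $2,14,88,546,3400$ for $n=1,\dots,5$, and*
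$$\mathcal B_n=4\mathcal B_{n-1}+12\mathcal B_{n-2}+10\mathcal B_{n-3}+9\mathcal B_{n-4}+2\mathcal B_{n-5}\qquad(n\ge6).$$
*Hence $\mathcal B_n=\Theta(\rho^n)$, where $\rho\approx6.2246$ is the positive root of $\lambda^5-4\lambda^4-12\lambda^3-10\lambda^2-9\lambda-2$.*
3. *A p-box on $[2]\times[n]$ has $\mathcal B_n$ extreme points if and only if the normal cone at each extreme point is generated by an admissible basis of the forms (3). It then attains all the maxima in part 1.*

*Proof.* Parts 1 and 3 follow from Lemmas 3 and 4 and Propositions 2 and 9. In particular $\mathcal B_n=H_n(1)$. At $t=1$, the vectors $T^j(1,0,1,0,0)^{\mathsf T}$ for $j=1,\dots,4$ are
$$(5,2,6,0,4),\quad(31,12,36,4,24),\quad(193,76,224,22,144),\quad(1203,470,1396,138,904).$$
Together with the case $j=0$, they give the five initial values. The polynomial in the statement is the characteristic polynomial of $T$ at $t=1$, so the recurrence follows from the Cayley–Hamilton theorem. Its coefficients and initial values are positive. By induction, $\mathcal B_n/\rho^n$ therefore stays between two positive constants. ∎

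A univariate p-box on the same number of points has at most $\mathcal P_{2n}=2,12,70,408,2378,\dots$ extreme points. These numbers grow with ratio $(1+\sqrt2)^2\approx5.828<\rho$.

*Example 11.* On $[2]\times[2]$, write $x=F(1,1)$, $y=F(1,2)$ and $z=F(2,1)$, and impose
$$x\in[0,0.5],\qquad y\in[0.2,0.7],\qquad z\in[0.25,0.7].$$
The credal set lies over a rectangle in the $(y,z)$-plane, between the disjoint graphs of $\max\{0,y+z-1\}$ and $\min\{0.5,y,z\}$.

The lower graph has six vertices, over the four corners, $(0.3,0.7)$ and $(0.7,0.3)$. The upper graph has eight, over the four corners, $(0.25,0.25)$, $(0.5,0.5)$, $(0.5,0.7)$ and $(0.7,0.5)$. The total is $14=\mathcal B_2$, whereas $\mathcal P_4=12$. ♦

## 6. The number of extreme points on general grids

Let $V(\mathcal X)$ be the maximal number of extreme points of a p-box on a grid $\mathcal X$ with $N$ points. By Lemmas 1 and 3, it is the maximal number of vertices of $Q(c)$ for the family $\mathcal A(\mathcal X)$, and it is attained at a generic $c$. Let $\varphi=(1+\sqrt5)/2$. The following bound adapts Stanley's proof of the upper bound theorem for spheres [16, Chapter II].

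**Proposition 12.** *For every grid, in any number of variables, $V(\mathcal X)\le\varphi^{(5N-1)/2}$.*

*Proof.* Take $c$ generic. The face ring $\mathbb R[\Gamma]$ of the sphere $\Gamma$ is Cohen–Macaulay of dimension $d=N-1$, with Hilbert series $h_Q(t)/(1-t)^d$. Moreover $h_i=h_{d-i}$ [16].

The forms $z(x)$ and $-z(x)$ are never tight together. So $\mathbb R[\Gamma]$ is a graded quotient of
$$\mathbb R[\xi_1^+,\xi_1^-,\dots,\xi_d^+,\xi_d^-,\zeta_1,\dots,\zeta_N]\,/\,(\xi_i^+\xi_i^-:1\le i\le d).$$
This ring is a complete intersection with Hilbert series $(1+t)^d/(1-t)^{d+N}$. Any $d$ sufficiently general linear forms are a regular sequence on both rings. Dividing by them shows that $h_Q(t)\le(1+t)^d/(1-t)^N$ coefficientwise. Hence, for $0<t<1$,
$$f_0(Q)=\sum_ih_i\le2\sum_{i\le d/2}h_i\le\frac{2\,t^{-d/2}}{1-t}\Big(\frac{1+t}{1-t}\Big)^d.$$
Take $t=\varphi^{-3}$, for which $(1+t)/(1-t)=\varphi$ and $2/(1-t)=\varphi^2$. ∎

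**Theorem 13.** *For each $m\ge1$ there is a constant $\lambda_m$ such that every grid $\mathcal X=[n_1]\times\dots\times[n_m]$ satisfies $V(\mathcal X)\le\lambda_m^N$, and $V(\mathcal X)^{1/N}\to\lambda_m$ as $\min_in_i\to\infty$. Moreover,*
$$\lambda_1=1+\sqrt2<2.494<\sqrt\rho\le\lambda_2\le\lambda_3\le\dots\le\varphi^{5/2}<3.331.$$

*Proof.* Let $W(\mathcal X)$ be the maximal number of vertices of a polytope in $\mathbb R^{\mathcal X}$ defined by the forms $\pm z(x)$ and $-\Delta z(x)$, $x\in\mathcal X$, where $z(\top)$ is now a variable. Setting both bounds on $z(\top)$ to zero shows that $V\le W$. Also $1\le W\le2^{3N}$, since there are $3N$ constraints.

Cut $\mathcal X$ along one coordinate into a lower grid $\mathcal X_1$ and an upper grid $\mathcal X_2$, and write $z=(z_1,z_2)$. The forms indexed by $\mathcal X_1$ are those of the grid $\mathcal X_1$. The forms indexed by $\mathcal X_2$ are those of the grid $\mathcal X_2$, plus terms in $z_1$.

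Choose optimal generic right-hand sides $c_1$ and $c_2$ for the two grids. Use $(\epsilon c_1,c_2)$ on $\mathcal X$, and substitute $z_1=\epsilon z_1'$. After dividing the first group of constraints by $\epsilon$, the system tends to the product of the two systems as $\epsilon\to0$. At a vertex of the product, the tight constraints form a basis and all other constraints are strict. So all these vertices persist for small $\epsilon>0$. The argument applies whether $z(\top)$ is free or fixed, and gives
$$W(\mathcal X)\ge W(\mathcal X_1)W(\mathcal X_2),\qquad V(\mathcal X)\ge W(\mathcal X_1)V(\mathcal X_2),\tag{10}$$
the second inequality provided that $|\mathcal X_2|\ge2$.

Let $\lambda_m$ be the supremum of $W(\mathcal Y)^{1/|\mathcal Y|}$ over all grids $\mathcal Y=[b_1]\times\dots\times[b_m]$. Then $V(\mathcal X)\le W(\mathcal X)\le\lambda_m^N$. Repeated use of (10) gives
$$W(\mathcal X)\ge W(\mathcal Y)^{\prod_i\lfloor n_i/b_i\rfloor},$$
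so $W(\mathcal X)^{1/N}\to\lambda_m$. Taking for $\mathcal X_2$ the last two layers of $\mathcal X$, we get $W(\mathcal X_1)\le V(\mathcal X)\le W(\mathcal X)$ with $|\mathcal X_1|/N\to1$. Hence $V(\mathcal X)^{1/N}$ has the same limit.

Appending a factor $[1]$ to a grid does not change $W$, so $\lambda_m\le\lambda_{m+1}$. Theorem 8 gives $\lambda_1=1+\sqrt2$. Theorem 10 gives $\lambda_2^{2n}\ge\mathcal B_n$ for all $n$, and so $\lambda_2\ge\sqrt\rho$. Proposition 12 gives $\lambda_m\le\varphi^{5/2}$. ∎

## 7. Conclusions

For univariate p-boxes, the Pell family maximizes the number of faces of every dimension, and it is the only maximizer in each codimension at least two. For bivariate p-boxes in which one variable is binary, the maxima are again attained simultaneously in all dimensions. They are given by the polynomials $H_n$, and the Pell recurrence is replaced by one of order five.

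For larger grids our answer is only asymptotic. The maximal number of extreme points grows faster than the Pell numbers, but its rate is bounded independently of the number of variables. We have determined neither the exact maxima on such grids, where unimodularity is no longer available (Remark 5), nor the constants $\lambda_m$ for $m\ge2$.
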